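\documentclass[oneside,a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem*{LM}{Lao--Mayer Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{main}{Main Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Pb}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\begin{document}

\title[An exact formula for $U$-max-statistics]{$U$-max-Statistics: an Exact Mixture Formula\\ and All Possible Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $U$-max-statistic is the maximum of a symmetric kernel over all $m$-element subsets of an i.i.d.\ sample. Lao and Mayer, and later Koroleva and Nikitin, found Weibull limit laws for the extremal perimeters and areas of random polygons, which are statistics of this kind. Their method, Poisson approximation, requires the large values of the kernel to be almost independent.

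We show that for a sample of Poisson size with mean $\lambda$ there is an exact formula. For every kernel of degree $m$, the probability that the statistic does not exceed a given level equals $\E\exp(-\lambda^mZ)$, where the random variable $Z\ge0$ does not depend on $\lambda$. We then find all nondegenerate limit laws, under affine normalization, of $U$-max-statistics with a fixed kernel of finite degree. Up to type, they are exactly the three classical extreme value laws with $e^{-s}$ replaced by the Laplace transform $F(s)$ of a positive random variable such that $-s^{-\varepsilon}\log F(s)$ is nondecreasing for some $\varepsilon>0$. The kernel that we construct for a given law is only Borel, and its degree depends on the law. In particular, every limit law has an analytic density on the interior of its support, the normal law never occurs, and each degree brings new laws.
\end{abstract}

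\maketitle

\section{Introduction}

\subsection{$U$-max-statistics}

Let $\xi_1,\xi_2,\dots$ be independent random elements of a measurable space $\mathfrak X$ with common distribution $\mu$. A \emph{kernel of degree $m$} is a symmetric measurable function $h:\mathfrak X^m\to\R\cup\{-\infty\}$. Averaging a kernel over the $m$-element subsets of the sample gives a $U$-statistic. Lao and Mayer \cite{LM} proposed to take the maximum instead:
\[
H_n=\max_{1\le i_1<\dots<i_m\le n}h(\xi_{i_1},\dots,\xi_{i_m}).
\]
Examples are the diameter of a sample, its $m$-th largest element, and the largest perimeter or area of an $m$-gon with vertices in the sample. Minima, such as the smallest area of a circumscribed $m$-gon, are covered by a change of sign.

We call a nondegenerate distribution function $G$ a \emph{limit law of degree $m$} if $(H_n-b_n)/a_n$ converges in distribution to $G$ for some $\mu$ and $h$, which do not depend on $n$, and some constants $a_n>0$ and $b_n$.

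\subsection{Known limit theorems}

For $m=1$ the limit laws are given by the Fisher--Tippett--Gnedenko theorem \cite{Gn}. They are of the Gumbel, Weibull or Fr\'echet type. For $m\ge2$ the main tool has been Poisson approximation, which goes back to Silverman and Brown \cite{SB}. Put $p_z=\Pb\{h(\xi_1,\dots,\xi_m)>z\}$. If $p_z>0$, put also
\[
\tau_z(r)=p_z^{-1}\,\Pb\{h(\xi_1,\dots,\xi_m)>z,\ h(\xi_{1+m-r},\dots,\xi_{2m-r})>z\}.
\]
The following bound is derived in \cite[Theorem 2.1]{LM} from \cite{BHJ}.

\begin{LM}
For $n\ge m$,
\[
\Big|\Pb\{H_n\le z\}-e^{-\binom nm p_z}\Big|\le p_z\Big[\tbinom nm-\tbinom{n-m}m\Big]+\sum_{r=1}^{m-1}\tbinom mr\tbinom{n-m}{m-r}\tau_z(r).
\]
\end{LM}

A typical application, proved for triangles in \cite{LM} and for all $m$ by Koroleva and Nikitin \cite{KN}, is as follows.

\begin{thmA}
Let $m\ge3$, and let $H_n$ be the largest perimeter of a convex $m$-gon with vertices among $n$ independent uniform points on the unit circle. Then for $t>0$
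\[
\lim_{n\to\infty}\Pb\Big\{n^{\frac{2m}{m-1}}\Big(2m\sin\frac\pi m-H_n\Big)\le t\Big\}
=1-\exp\Bigg\{-\frac{t^{\frac{m-1}2}}{m^{\frac32}(\pi\sin\frac\pi m)^{\frac{m-1}2}\Gamma(\frac{m+1}2)}\Bigg\}.
\]
\end{thmA}

Areas and circumscribed polygons are also treated in \cite{KN}. Nikitin and Simarova \cite{NS} extended these results to smooth rotation-invariant kernels on the circle with nondegenerate maxima, and Simarova \cite{Si} to beta distributions in the disk. In all these theorems the limit is a Weibull law.

When the large values of the kernel come in clusters, the Lao--Mayer bound does not tend to zero and other limits appear. This happens for the second largest observation, and for the diameter of a sample from some planar sets with corners \cite{ANR}. We know of no published description of the laws that can arise. The classical argument splits the sample into independent blocks, and it fails because the kernel links different blocks.

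\subsection{The limit laws}

For a function $f$ of one variable we write
\[
Df(s)=sf'(s)/f(s).
\]
Let $\mathcal F$ be the class of Laplace transforms $F(s)=\E e^{-sZ}$ of positive random variables $Z$ for which $L=-\log F$ satisfies
\begin{equation}\label{index}
\inf_{s>0}DL(s)>0 .
\end{equation}
This means that $s^{-\varepsilon}L(s)$ is nondecreasing for some $\varepsilon>0$. Since $L$ is concave and $L(0)=0$, we always have $DL\le1$.

\begin{main}
A distribution function is a limit law of some finite degree if and only if, after an increasing affine change of the variable, it is one of
\begin{equation}\label{types}
F(e^{-x}),\ x\in\R;\qquad F\big((-x)^\gamma\big),\ x<0;\qquad F(x^{-\gamma}),\ x>0,
\end{equation}
with $F\in\mathcal F$ and $\gamma>0$.
\end{main}

The choice $F(s)=e^{-s}$ gives the three classical laws. Nothing is assumed about the kernel, the distribution of the sample or the norming constants.

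In Section 2 we prove the exact formula stated in the abstract (Theorem \ref{exact}). In Section 3 we deduce the necessity of \eqref{types}, together with a sharp restriction imposed by the degree (Theorem \ref{nec}). In Section 4 we construct a kernel for each law in \eqref{types} (Theorem \ref{suf}). Theorems \ref{nec} and \ref{suf} together give the Main Theorem. Section 5 contains consequences and examples. We do not determine the exact class of limit laws for a prescribed degree $m\ge2$.

\section{The exact formula}

Let $N_\lambda$ be a Poisson variable with mean $\lambda$, independent of the sample. Put $H_n=-\infty$ for $n<m$, and let
\[
\varphi_z(\lambda)=\Pb\{H_{N_\lambda}\le z\}.
\]

\begin{theorem}\label{exact}
For every distribution $\mu$, every kernel of degree $m$ and every $z\in\R$ there is a random variable $Z_z\ge0$ with $\E Z_z=p_z/m!$ such that
\begin{equation}\label{mix}
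\varphi_z(\lambda)=\E\exp(-\lambda^mZ_z)\qquad\text{for all }\lambda>0 .
\end{equation}
If $p_z>0$, then
\begin{equation}\label{slope}
1\le D(-\log\varphi_z)\le m .
\end{equation}
Moreover, for all $n\ge1$,
\begin{equation}\label{depois}
\big|\Pb\{H_n\le z\}-\E\exp(-n^mZ_z)\big|\le m/\sqrt n .
\end{equation}
\end{theorem}

Thus the Poisson approximation amounts to replacing $Z_z$ by its mean. As an illustration, take $h(x_1,x_2)=\min(x_1,x_2)$ and $q=\Pb\{\xi_1>z\}$. Then $\varphi_z(\lambda)=(1+\lambda q)e^{-\lambda q}$, and $Z_z=q^2/(4Y)$ with $Y$ a gamma variable of shape $3/2$.

\begin{rem}
Jensen's inequality turns \eqref{mix} into $\varphi_z(\lambda)\ge\exp(-\lambda^mp_z/m!)$, the Poisson form of Harris's lower bound. See \cite{RW,MNPS} for estimates of such probabilities in random subsets of finite sets. The left inequality in \eqref{slope} is the classical increasing failure rate average property \cite{BEM}, and our proof of it follows \cite{EMP}. The decomposition according to the first violated constraint, used below, is familiar from Janson's inequality and from H\aa stad's switching lemma \cite{Ha}. Here it is iterated without any loss.
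\end{rem}

Attach to each $\xi_i$ an independent uniform mark from $(0,1)$, and keep the letter $\mu$ for the law of a marked point. Let $\eta=\{\xi_i:i\le N_\lambda\}$. A \emph{weight} is a measurable function $q$ of finite sets of marked points, with values in $[0,1]$, which equals $1$ on sets of more than $m$ elements. Put
\[
\Phi_q(\lambda)=\E\prod_{f\subset\eta}q(f),
\]
where the product includes the empty set. The key to Theorem \ref{exact} is the following lemma.

\begin{lemma}\label{cm}
For every weight $q$, the function $s\mapsto\Phi_q(s^{1/m})$ is completely monotone on $(0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cm}]
Differentiating the Poisson probabilities gives
\[
-\Phi_q'(\lambda)=\int\E\Big[\prod_{f\subset\eta}q(f)\,\Big(1-\prod_{e\subset\eta}q(e\cup x)\Big)\Big]\mu(dx).
\]
In particular $|\Phi_q'|\le1$. Write $f\prec e$ if the sum of the marks in $f$ is smaller than the sum in $e$. Almost surely this is a total order on the subsets of $\eta$. Hence
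\[
1-\prod_{e\subset\eta}q(e\cup x)=\sum_{e\subset\eta,\ |e|\le m-1}\big(1-q(e\cup x)\big)\prod_{f\subset\eta,\ f\prec e}q(f\cup x).
\]
Apply the multivariate Mecke formula \cite[Theorem 4.4]{LP} to the sum over $e$. It replaces $\eta$ by $\eta\cup e$, whose subsets have the form $f\cup e_0$ with $f\subset\eta$ and $e_0\subset e$. We obtain
\begin{equation}\label{deriv}
-\Phi_q'(\lambda)=\sum_{k=0}^{m-1}\frac{\lambda^k}{k!}\iint\big(1-q(e\cup x)\big)\,\Phi_{q_{x,e}}(\lambda)\,\mu^k(de)\,\mu(dx),
\end{equation}
where
\[
q_{x,e}(f)=\prod_{e_0\subset e}q(f\cup e_0)\prod_{e_0\subset e:\ f\cup e_0\prec e}q(f\cup e_0\cup x).
\]
The function $q_{x,e}$ is again a weight, with the same $m$.

Consider finite sums of functions $\lambda^{-i}\int\Phi_{q_\omega}(\lambda)\,Q(d\omega)$, where $i\ge0$ is an integer, $Q$ is a finite measure and $(q_\omega)$ is a measurable family of weights. All such sums are nonnegative. They may be differentiated under the integral sign because $|\Phi_{q_\omega}'|\le1$. Since $k\le m-1$ in \eqref{deriv}, this class is preserved by the operator $-m^{-1}\lambda^{1-m}\,d/d\lambda$, which is $-d/ds$ for $s=\lambda^m$. Therefore $(-d/ds)^j\Phi_q(s^{1/m})\ge0$ for every $j$.
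\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Take $q(f)=\mathbf 1\{h(f)\le z\}$ if $|f|=m$, and $q(f)=1$ otherwise. Then $\Phi_q=\varphi_z$, and $\varphi_z(\lambda)=1-\lambda^mp_z/m!+O(\lambda^{m+1})$ as $\lambda\to0$. Lemma \ref{cm} and Bernstein's theorem \cite[Theorem 1.4]{SSV} give \eqref{mix} and the value of $\E Z_z$.

Put $\Lambda=-\log\varphi_z$. By \eqref{mix}, $\Lambda$ is a concave function of $\lambda^m$ vanishing at zero. This gives the right inequality in \eqref{slope}.

For the left inequality let $P_n=\Pb\{H_n\le z\}$. The event $\{H_{n+1}\le z\}$ implies the $n+1$ similar events obtained by omitting one observation. The Loomis--Whitney inequality for product measures \cite{Fi} gives $P_{n+1}\le P_n^{(n+1)/n}$, so $P_n^{1/n}$ is nonincreasing. Fix $\lambda_0$ and put $\theta=1-\Lambda(\lambda_0)/\lambda_0\in[0,1]$. The series
\[
\sum_{n\ge0}(P_n-\theta^n)\frac{\lambda^n}{n!}=e^{\lambda-\Lambda(\lambda)}-e^{\theta\lambda}
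\]
vanishes at $\lambda_0$. Its coefficients change sign at most once, from plus to minus. Hence it is nonnegative for $\lambda<\lambda_0$, that is, $\Lambda(\lambda)/\lambda\le\Lambda(\lambda_0)/\lambda_0$. This proves \eqref{slope}.

Finally, let $n<k$. On the event $\{H_k>z\}$ choose at random one of the $m$-subsets on which $h>z$. By symmetry, it contains an index larger than $n$ with probability at most $m(k-n)/k$. Thus $0\le P_n-P_k\le m(k-n)/k$. It follows that $|P_n-\varphi_z(n)|\le m\,\E|N_n-n|/n\le m/\sqrt n$.
\end{proof}

\section{The form of a limit law}

\begin{theorem}\label{nec}
Every limit law of degree $m$ has, after an increasing affine change of the variable, one of the forms \eqref{types} with $F\in\mathcal F$. Moreover, $L=-\log F$ satisfies
\begin{equation}\label{ratio}
\sup DL\le m\inf DL .
\end{equation}
\end{theorem}

For $m=1$, inequality \eqref{ratio} forces $F(s)=\exp(-cs^\theta)$, and we recover the classical theorem. For $m\ge2$ we cannot assume that the norming constants behave regularly, and we use analytic continuation instead.

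Let $0<\delta<1$. Call a positive function $f$ on $(0,\infty)$ \emph{$\delta$-regular} if $Df\ge\delta$ on $(0,\infty)$ and $f$ extends to a holomorphic function without zeros in the sector $|\arg v|<\delta$, where $|Df|\le1/\delta$. Call $f$ \emph{regular} if it is $\delta$-regular for some $\delta$.

\begin{lemma}\label{pick}
If $f$ is $\delta$-regular and $0<\theta\le\delta^3/(4\pi)$, then
\[
f(s^\theta)=\int_0^\infty(1-e^{-rs})\,\nu(dr),\qquad s>0,
\]
for some measure $\nu$ on $(0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pick}]
Put $l(w)=\log f(e^w)$. By Cauchy's inequality, $|l''|\le2/\delta^2$ for $|\Ima w|\le\delta/2$. Hence $\delta/2\le\Rea l'\le1/\delta$ for $|\Ima w|\le\delta^3/4$. It follows that $0<\Ima l(\theta\log s)<\pi$ when $0<\arg s<\pi$. So $f(s^\theta)$ is positive on $(0,\infty)$ and maps the upper half-plane into itself. Such a function is a Bernstein function \cite[Theorem 6.2]{SSV}. Its L\'evy--Khintchine representation has no constant or linear term, because it tends to $0$ at zero and is $o(s)$ at infinity.
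\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
\emph{Step 1: changing the sample size.}
Let $\mathcal K$ consist of the constants $0$ and $1$ and of the functions $k(u)=\E\exp(-Ze^{mu})$, $u\in\R$, such that $0<k<1$ and
\[
1\le(\log(-\log k))'\le m .
\]
These functions are uniformly Lipschitz, and $k(u)$ lies between $k(0)^{e^u}$ and $k(0)^{e^{mu}}$. By the continuity theorem for Laplace transforms, $\mathcal K$ is sequentially compact under pointwise convergence.

Suppose that $(H_n-b_n)/a_n$ converges to $G$. By Theorem \ref{exact}, the function $u\mapsto\varphi_{a_nx+b_n}(ne^u)$ belongs to $\mathcal K$. Pass to a subsequence along which it converges for every rational $x$, and then take limits from the right in $x$. We obtain a function $G_u(x)$ which belongs to $\mathcal K$ for each fixed $x$ and satisfies $G_0=G$. Since $G_u$ lies between $G^{e^u}$ and $G^{e^{mu}}$, it is a proper nondegenerate distribution function.

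By \eqref{depois}, $G_u$ is the limit law of $(H_{\lfloor ne^u\rfloor}-b_n)/a_n$ along the subsequence. The convergence of types theorem therefore gives increasing affine maps $T_u$ with $G_u=G\circ T_u$.

Let $I=\{x:0<G(x)<1\}$. Then $T_uI=I$. For $x\in I$ the map $u\mapsto G(T_ux)$ is a decreasing homeomorphism of $\R$ onto $(0,1)$. Hence $G$ is continuous, $I$ is an open interval, and $T_u$ has no fixed point in $I$ when $u\ne0$. So $I$ is unbounded. If $I=\R$, then $T_u$ is a translation. If $I$ is a half-line, then $T_u$ is a dilation about its endpoint.

Introduce a coordinate $y\in\R$ by $x=y$, $x=x_+-e^{-y}$ or $x=x_-+e^y$, according as $I=\R$, $(-\infty,x_+)$ or $(x_-,\infty)$. Put $g(y)=G(x)$. In this coordinate $T_u$ is a translation by $-\kappa(u)$, with $\kappa(0)=0$, and
\begin{equation}\label{ky}
k_y(u):=g(y-\kappa(u))\quad\text{belongs to }\mathcal K\text{ for every }y\in\R .
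\end{equation}

\emph{Step 2: analyticity of $\kappa$.}
The function $\kappa$ is strictly increasing and unbounded in both directions. It is also continuous. Indeed, a jump from $\kappa_-$ to $\kappa_+$ would give $g(y-\kappa_-)=g(y-\kappa_+)$ for all $y$, which is impossible. Thus $\kappa$ and $\psi=-\log(-\log g)$ are increasing homeomorphisms of $\R$. By \eqref{ky},
\begin{equation}\label{psi}
u'-u\le\psi(y-\kappa(u))-\psi(y-\kappa(u'))\le m(u'-u),\qquad u<u' .
\end{equation}
Taking $u=0$ and $u'=1$, we see that both tails of $g$ decay at least exponentially. Taking $y=\kappa(u)$ and $u'=u+1$, we see that $\kappa(u+1)-\kappa(u)$ is bounded. Also
\begin{equation}\label{intk}
\kappa(u)=\int_\R\big(k_y(0)-k_y(u)\big)\,dy .
\end{equation}

Let $w$ be complex, with $\Rea w=u$ and $|\Ima w|\le\pi/(3m)$. Then $\Rea e^{mw}\ge e^{mu}/2$. Jensen's inequality and the bound $\min(2,t)\le3(1-e^{-t})$ give
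\[
|k_y(w)|\le k_y(u)^{1/2},\qquad |1-k_y(w)|\le3\big(1-k_y(u)\big).
\]
So \eqref{intk} extends $\kappa$ holomorphically to this strip, and
\[
|\kappa(w)-\kappa(u)|\le4\int_\R\min(g^{1/2},1-g)\,dy<\infty .
\]
Since $\kappa$ has bounded increments over unit intervals, Cauchy's inequalities show that $\kappa'$ and $\kappa''$ are bounded in a narrower strip.

The function $g(y)=k_0(\kappa^{-1}(-y))$ is differentiable at some point $y_0$, because $\kappa'$ does not vanish identically. Taking $y=y_0+\kappa(u)$ in \eqref{psi} gives $1\le\psi'(y_0)\kappa'(u)\le m$ for all $u$. So $\kappa'$ is bounded below by a positive constant. Then $\psi$ is differentiable everywhere, and
\begin{equation}\label{prod}
1\le\psi'(y)\kappa'(u)\le m\qquad\text{for all }y,u\in\R .
\end{equation}

\emph{Step 3: the function $F$.}
In a sufficiently thin strip, $\Rea\kappa'$ is bounded below by a positive constant. There $\kappa$ is injective, and by the argument principle its image contains a strip around $\R$. Consequently $f(v)=\exp\big(m\kappa^{-1}(\log v)\big)$ is regular.

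Choose $\theta$ as in Lemma \ref{pick}, and let $Z$ be the random variable that represents $k_0$. The function
\[
F(s):=g(-\theta\log s)=\E\exp\big(-Zf(s^\theta)\big)
\]
is the composition of a completely monotone function with a Bernstein function, so it is completely monotone. Also $F(0+)=1$, $F(\infty)=0$ and $DL(s)=\theta\psi'(-\theta\log s)$. By \eqref{prod}, $F\in\mathcal F$ and \eqref{ratio} holds. Finally $g(y)=F(e^{-y/\theta})$, which gives \eqref{types} in the coordinate $x$.
\end{proof}

\section{A kernel with a prescribed limit law}

\begin{theorem}\label{suf}
Let $F\in\mathcal F$ and $\gamma>0$. Each of the three laws \eqref{types} is a limit law of some finite degree. The sample can be taken uniform on the unit circle, with a Borel kernel.
\end{theorem}

One would like to sample $Z$ first and then use a kernel with a classical limit. But a $U$-max-statistic has no source of randomness that is unaffected by the sample size. We replace $Z$ by the position of the first point of a Poisson process whose intensity grows very slowly with the sample size. The next lemma says that this can be done with no error.

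Put $W(v)=F(\sqrt v)=\E e^{-Z\sqrt v}$ and $\ell=-\log W$. For some $\varepsilon>0$ we have
\begin{equation}\label{ell}
\varepsilon\le D\ell\le1/2 .
\end{equation}

\begin{lemma}\label{stair}
There are $\delta>0$, a continuous decreasing function $y:[1,\infty)\to(0,\infty)$ with $y(\infty)=0$, and $\delta$-regular functions $A$, $B$ and $a_x$, $x\ge1$, with the following properties. For every $v>0$ the function $x\mapsto a_x(v)$ is continuous, $\int_1^\infty a_x(v)\,dx=\infty$, and
\begin{multline}\label{dec}
W(v)=\big(1-e^{-A(v)}\big)e^{-B(v)-y(1)v}\\
+\int_1^\infty a_x(v)\exp\Big(-A(v)-\int_1^xa_t(v)\,dt-y(x)v\Big)dx .
\end{multline}
\end{lemma}

In Sections 4.1 and 4.2, $\alpha\in(0,\varepsilon/2)$ is a small parameter, which is fixed last. The positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $F$, but not on $\alpha$, $x$, $y$ or $v$.

\subsection{Deconvolution by a stable law}

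For $\Rea v\ge0$ we have $|W(v)|\le W(|v|/2)$. By \eqref{ell}, this is at most $\exp(-c|v|^\varepsilon)$ when $|v|\ge1$. So for $x\ge0$ we may define
\[
\rho_x(y)=\frac1{2\pi i}\int_{i\R}W(v)\,e^{xv^\alpha+yv}\,dv,\qquad R_x(y)=\int_0^y\rho_x(t)\,dt .
\]
The real function $\rho_x(y)$ is smooth in $(x,y)$, bounded in $y$, and zero for $y\le0$. Its Laplace transform is $W(v)e^{xv^\alpha}$. Comparing Laplace transforms, we get
\begin{equation}\label{J}
J_x(y):=\partial_xR_x(y)=\frac1{\Gamma(1-\alpha)}\int_0^y\rho_x(t)(y-t)^{-\alpha}\,dt .
\end{equation}

The function $\rho_0$ is a mixture of $1/2$-stable densities, so it is positive on $(0,\infty)$. By dominated convergence, $\rho_1\to e\rho_0$ and $\rho_1'\to e\rho_0'$ uniformly as $\alpha\to0$. Define $y_*$ by $R_0(y_*)=1/e$, and put $\bar y=2y_*$. Then $R_1(\bar y)>1$ for small $\alpha$.

For $x>0$ the function $\rho_x$ may change sign. We show that it stays positive until it has accumulated mass one. For $y>0$ define $\zeta=\zeta(y)$ and $N=N(y)$ by
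\[
y\zeta=\ell(\zeta)=N .
\]
By \eqref{ell}, $-2\le D\zeta\le-1$. Also $N\ge N_0:=N(\bar y)>0$ for $y\le\bar y$.

\begin{lemma}\label{saddle}
There is a constant $K$ such that the following holds for all small $\alpha$. On the set
\[
\Omega=\{(x,y):\ x\ge1,\ 0<y\le\bar y,\ x\zeta^\alpha\le KN\}
\]
we have $R_x(y)>0$ and
\begin{equation}\label{hazard}
c\zeta\le\rho_x(y)/R_x(y)\le C\zeta .
\end{equation}
If in addition $x\zeta^\alpha=KN$, then $R_x(y)>1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{saddle}]
Put $\chi=x\zeta^\alpha/N\in(0,K]$ and $\sigma=Z\sqrt\zeta/(2N)$. Substitute $v=\zeta w^2$ in the inversion integrals for $R_x$ and $\rho_x$, taken along $\Rea v=1$, and move the contour to $\Rea w=1$. This is legitimate. On the connecting arcs $\Rea w^2$ is bounded above, and either $|\arg w|\le\pi/3$, where $|\E e^{-2N\sigma w}|\le W(\zeta|w|^2/4)$, or $\Rea w^2\le-|w|^2/2$. We obtain
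\[
R_x(y)=\E\,r_{-1}(\sigma),\qquad\rho_x(y)=\zeta\,\E\,r_1(\sigma),
\]
where
\[
r_j(\sigma)=\frac1{\pi i}\int_{\Rea w=1}\exp\{N(w^2-2\sigma w+\chi w^{2\alpha})\}\,w^j\,dw .
\]
For $w=1+iq$ we have $|w|^{2\alpha}\le1+\alpha q^2$. So, if $\alpha K\le1/2$,
\begin{equation}\label{crude}
|r_j(\sigma)|\le Ce^{N(1+K-2\sigma)},\qquad j=\pm1,
\end{equation}
with $C$ depending only on $N_0$.

Now let $M>1$ and $1/M\le\sigma\le M$. If $\alpha$ is small in terms of $M$ and $K$, the equation $p+\alpha\chi p^{2\alpha-1}=\sigma$ has a root $p\in[\sigma/2,\sigma]$, and $p^{2\alpha}\ge1/2$. Move the contour to $w=p+iq$. By Taylor's formula,
\[
w^2-2\sigma w+\chi w^{2\alpha}=S-q^2+\Delta(q),\qquad S=p^2-2\sigma p+\chi p^{2\alpha},
\]
where $|\Delta(q)|\le\alpha Kp^{2\alpha-2}q^2$.

The integrals $\int_\R e^{-Nq^2}(p+iq)^j\,dq$, $j=\pm1$, are positive and of exact order $N^{-1/2}$, with constants depending only on $M$ and $N_0$. Since $|e^{N\Delta}-1|\le N|\Delta|e^{N|\Delta|}$, inserting the factor $e^{N\Delta}$ changes them by a relative error that tends to zero with $\alpha$, uniformly in $N\ge N_0$. Hence, for small $\alpha$,
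\begin{equation}\label{fine}
c_M\le r_j(\sigma)\sqrt N\,e^{-NS}\le C_M,\qquad S\ge\chi/2-\sigma^2,
\end{equation}
where $c_M$ and $C_M$ do not depend on $K$.

It remains to average over $\sigma$. For $t\ge1$ we have $\E e^{-2N\sigma t}=W(t^2\zeta)\le\exp(-Nt^{2\varepsilon})$, with equality at $t=1$. Therefore
\begin{equation}\label{sig}
\Pb\{\sigma<1/M\}\le e^{N(2-M^{2\varepsilon})},\qquad\Pb\{\sigma\le M\}\ge e^{-N}-e^{-2NM}.
\end{equation}
We choose the constants in the following order.

First fix $M_0$ so that $\Pb\{1/M_0\le\sigma\le M_0\}\ge e^{-N}/2$ whenever $N\ge N_0$. By \eqref{fine}, this range of $\sigma$ contributes at least $c_0e^{N(\chi/2-C_0)}$ to $\E r_j$, where $c_0$ and $C_0$ do not depend on $K$. Next fix $K$ so that $c_0e^{N(K/2-C_0)}\ge4$ for all $N\ge N_0$. By \eqref{crude} and \eqref{sig}, the values $\sigma\notin[1/M,M]$ contribute at most
\[
Ce^{N(1+K)}\big(e^{N(2-M^{2\varepsilon})}+e^{-2NM}\big)
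\]
in absolute value. Fix $M\ge M_0$ so that this is at most $\frac12c_0e^{-C_0N}$ for all $N\ge N_0$. Finally, take $\alpha$ small.

Then $\E r_j$ lies between $1/2$ and $3/2$ times the contribution of $[1/M,M]$. On that interval $r_1$ and $r_{-1}$ are positive and comparable, by \eqref{fine}. This proves the positivity of $R_x(y)$ and \eqref{hazard}. It also gives $R_x(y)\ge2$ when $\chi=K$.
\end{proof}

\subsection{Proof of Lemma \ref{stair}}

\emph{Step 1: the curve $y(x)$.}
The function $\ell(\zeta)/\zeta^\alpha$ increases to infinity with $\zeta$. So the section of $\Omega$ at $x$ is an interval $(0,y^+(x)]$, where $y^+$ is continuous and tends to zero.

We claim that $R_x(y^+(x))>1$. If $y^+(x)<\bar y$, this is part of Lemma \ref{saddle}. Otherwise \eqref{J} is positive at $(x',\bar y)$ for $1\le x'\le x$, and so $R_x(\bar y)\ge R_1(\bar y)>1$. Hence there is a unique $y(x)\in(0,y^+(x))$ with
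\[
R_x(y(x))=1 .
\]
By the implicit function theorem,
\begin{equation}\label{yprime}
y'(x)=-J_x(y(x))/\rho_x(y(x))<0 .
\end{equation}
Moreover $y(\infty)=0$, and $y_1:=y(1)\to y_*$ as $\alpha\to0$.

Let $d_x$ be a random variable with density $\rho_x(y(x)-t)$ on $0<t<y(x)$. Put $\zeta_x=\zeta(y(x))$ and $U_x=\zeta_xd_x$. We have
\[
\Pb\{d_x>t\}=\exp\Big(-\int_{y(x)-t}^{y(x)}\rho_x/R_x\Big).
\]
Here $\zeta\ge\zeta_x$ on $(0,y(x)]$, $\zeta\le4\zeta_x$ on $[y(x)/2,y(x)]$, and $\zeta_xy(x)\ge N_0$. Thus \eqref{hazard} gives
\begin{equation}\label{U}
\Pb\{U_x>t\}\le e^{-ct},\qquad\Pb\{U_x<t\}\le Ct .
\end{equation}
In particular $J_x(y(x))=\E d_x^{-\alpha}/\Gamma(1-\alpha)\le C\zeta_x^\alpha$. By \eqref{hazard} and \eqref{yprime},
\begin{equation}\label{zeta}
0\le\partial_x\log\zeta_x\le2|y'(x)|/y(x)\le C\zeta_x^\alpha .
\end{equation}

\emph{Step 2: the identity.}
Let $\mathcal E$ be a standard exponential variable independent of $d_x$. Define
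\begin{gather*}
T_x(v)=e^{-xv^\alpha}\int_0^{y(x)}e^{-yv}\rho_x(y)\,dy,\\
\omega_x(v)=\frac v{\Gamma(1-\alpha)}\int_0^\infty e^{-tv}\,\E(d_x+t)^{-\alpha}\,dt=\frac{\E(d_x+\mathcal E/v)^{-\alpha}}{\Gamma(1-\alpha)}\le v^\alpha .
\end{gather*}
Use $\partial_x\rho_x=\partial_yJ_x$ and integrate by parts. The boundary terms cancel by \eqref{yprime}, and so
\begin{align*}
\partial_x\int_0^{y(x)}e^{-yv}\rho_x(y)\,dy&=v\int_0^{y(x)}e^{-yv}J_x(y)\,dy\\
&=\int_0^{y(x)}e^{-yv}\rho_x(y)\,\frac v{\Gamma(1-\alpha)}\int_0^{y(x)-y}e^{-tv}t^{-\alpha}\,dt\,dy .
\end{align*}
Since $v^\alpha=\frac v{\Gamma(1-\alpha)}\int_0^\infty e^{-tv}t^{-\alpha}dt$, it follows that $-\partial_xT_x=\omega_x\,e^{-xv^\alpha-y(x)v}$. Also $0\le T_x\le e^{-xv^\alpha}$. Therefore
\begin{equation}\label{T}
T_1(v)=\int_1^\infty\omega_x(v)\,e^{-xv^\alpha-y(x)v}\,dx .
\end{equation}

Now put
\[
I_x(v)=\int_0^\infty\omega_{x+t}(v)e^{-tv^\alpha}dt\le1,\qquad a_x=\omega_x/I_x,\qquad A=v^\alpha-\log I_1 .
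\]
The function $e^{-xv^\alpha}I_x=\int_x^\infty\omega_te^{-tv^\alpha}dt$ has logarithmic derivative $-a_x$ in $x$. So it equals $\exp(-A-\int_1^xa_t\,dt)$. It tends to zero as $x\to\infty$, whence $\int_1^\infty a_x\,dx=\infty$. By \eqref{T}, the integral in \eqref{dec} equals $T_1$. Thus \eqref{dec} holds if $B$ is defined by
\begin{equation}\label{B}
(1-e^{-A})\,e^{-B-y_1v}=W-T_1 .
\end{equation}
It remains to show that $B$ is well defined and that $a_x$, $A$ and $B$ are regular, uniformly in $x$.

\emph{Step 3: the functions $a_x$.}
Put $\hat v_x=\min(v,\zeta_x)$. The variable $V=\hat v_x(d_x+\mathcal E/v)$ lies between $\min(U_x,\mathcal E)$ and $U_x+\mathcal E$. By \eqref{U}, $\E V^{\pm1/2}\le C$, and hence $\E|V^{-\alpha}-1|\le C\alpha$. Therefore
\begin{equation}\label{om}
\omega_x=\hat v_x^{\,\alpha}(1+O(\alpha)),\qquad
\vartheta_x:=\frac{D\omega_x}\alpha=\E\frac{\mathcal E}{\mathcal E+U_xv/\zeta_x}+O(\alpha),
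\end{equation}
and $0<\vartheta_x<1$. By \eqref{zeta}, $0\le\partial_x\log\hat v_x\le Cv^\alpha$ almost everywhere. Thus
\begin{equation}\label{growth}
\omega_{x+t}/\omega_x=\exp\{O(\alpha)(1+tv^\alpha)\}.
\end{equation}

Let $\langle\cdot\rangle$ denote the average in $t$ with respect to the probability density $\omega_{x+t}e^{-tv^\alpha}/I_x$. By \eqref{growth},
\[
I_x=\omega_xv^{-\alpha}(1+O(\alpha)),\qquad\langle tv^\alpha\rangle=1+O(\alpha),\qquad\langle\mathbf 1\{tv^\alpha\le1\}\rangle\ge1/2 .
\]
Differentiation gives $DI_x=\alpha\langle\vartheta_{x+t}-tv^\alpha\rangle$. Hence
\begin{equation}\label{DI}
-C\alpha\le DI_x\le C\alpha^2,\qquad Da_x=\alpha\big(\vartheta_x+\langle1-\vartheta_{x+t}\rangle+O(\alpha)\big).
\end{equation}

If $v\le\zeta_x$, then $\vartheta_x\ge c$ by \eqref{U} and \eqref{om}. Suppose that $v>\zeta_x$. By \eqref{zeta}, $\partial_x\zeta_x^{-\alpha}\ge-C\alpha$. So for $tv^\alpha\le1$ we have $\zeta_{x+t}^{-\alpha}\ge v^{-\alpha}(1-C\alpha)$, which gives $\zeta_{x+t}\le Cv$. For these $t$, \eqref{U} and \eqref{om} give $1-\vartheta_{x+t}\ge c$. In both cases $Da_x\ge c\alpha$.

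The functions $\omega_x$ and $I_x$ are holomorphic for $\Rea v>0$, and $|\omega_x(v)|\le\omega_x(\Rea v)\,|v|/\Rea v$. Let $v_0>0$ and $|v-v_0|\le v_0/2$. Then $|\omega_x(v)|\le C\omega_x(v_0)$. Since $\Rea v^\alpha\ge v_0^\alpha/2$, \eqref{growth} also gives $|I_x(v)|\le CI_x(v_0)$. By Cauchy's inequalities, $\omega_x$ and $I_x$ have no zeros in a fixed sector around the positive axis, and $D\omega_x$ and $DI_x$ are bounded there, uniformly in $x$. So all the $a_x$ are $\delta$-regular with a common $\delta$.

\emph{Step 4: the function $A$.}
For $A$ and $B$ we use the following test. Let $f$ be positive and real-analytic on $(0,\infty)$, with $\inf Df>0$. Suppose that near each of the points $0$ and $\infty$ the function $f$ extends to a sector around the positive axis, and is asymptotic there to a holomorphic function $f_0$ without zeros and with bounded $Df_0$. Then $f$ is regular. This follows from Cauchy's inequality near $0$ and $\infty$, and from compactness in between.

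Let $\Sigma=\{|\arg v|\le\pi/4\}$. Since $d_x\le\bar y$, in $\Sigma$ we have
\[
|v^\alpha-\omega_x(v)|\le\frac{|v|}{\Gamma(1-\alpha)}\,\E\int_0^\infty\big(t^{-\alpha}-(d_x+t)^{-\alpha}\big)dt\le C|v| .
\]
Hence $1-I_1=O(|v|^{1-\alpha})$ in $\Sigma$. If $v>0$ and $v^\alpha\le1/2$, Cauchy's inequality gives, for small $\alpha$,
\[
|DI_1|\le Cv^{1-\alpha}\le C2^{-(1-2\alpha)/\alpha}v^\alpha\le\alpha v^\alpha/2 .
\]
If $v^\alpha\ge1/2$, we use \eqref{DI} instead. Since $vA'=\alpha v^\alpha-DI_1$, in both cases $\alpha v^\alpha/2\le vA'\le C\alpha v^\alpha$. As $A(0+)=0$, this yields
\begin{equation}\label{DA}
c\alpha\le DA\le C\alpha .
\end{equation}
For fixed $\alpha$ we have $A\sim v^\alpha$ in a sector, both as $v\to0$ and as $v\to\infty$. The second relation holds because $DI_1$ is bounded in a sector. So $A$ is regular.

\emph{Step 5: the function $B$.}
We begin with small $v$. By \eqref{T}, in $\Sigma$,
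\[
e^{-A}-T_1=\int_1^\infty\omega_xe^{-xv^\alpha}\big(1-e^{-y(x)v}\big)dx=O(|v|).
\]
Also $1-W(|v|/2)\le|1-W(v)|\le3(1-W(|v|))$ for $\Rea v>0$. So $D(1-W)$ is bounded in $\Sigma$. By \eqref{ell}, $c|v|^{1/2}\le|1-W(v)|\le C|v|^\varepsilon$ for $|v|\le1$, and $D(1-W)\ge3\varepsilon/4$ for small positive $v$. Consider
\[
\Theta:=1-\frac{W-T_1}{1-e^{-A}}=\frac{(1-W)\big(1+O(|v|^{1/2})\big)}{1-e^{-A}} .
\]
For $0<v\le1$ we have $v^\alpha/2\le1-e^{-A}\le1$, and $D(1-e^{-A})\le DA\le C\alpha$ by \eqref{DA}. Hence there is $v_1>0$, not depending on $\alpha$, such that
\[
cv^{1/2}\le\Theta\le1/2,\qquad D\Theta\ge\varepsilon/2\qquad(0<v\le v_1).
\]
On this interval \eqref{B} reads $B=-\log(1-\Theta)-y_1v$. Decreasing $v_1$ if necessary, we get $\Theta/2\le B\le2\Theta$ and $vB'\ge\varepsilon\Theta/4$. So $DB\ge\varepsilon/8$ there. For fixed $\alpha$ we have $B\sim(1-W)/v^\alpha$ as $v\to0$ in a sector.

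For $v\ge v_1$ we use the Laplace transform of $\rho_1$:
\[
W-T_1=e^{-v^\alpha-y_1v}Q(v),\qquad Q(v)=\int_0^\infty e^{-tv}\rho_1(y_1+t)\,dt .
\]
Integration by parts gives $vQ(v)=\rho_1(y_1)+O(1/|v|)$ in $\Sigma$, and $\rho_1(y_1)\to e\rho_0(y_*)>0$ as $\alpha\to0$. So $Q>0$ and $Q'<0$ for $v\ge v_2$, where $v_2$ does not depend on $\alpha$.

On $[v_1,v_2]$, the functions $Q$ and $Q'$ converge uniformly, as $\alpha\to0$, to $e\int_0^\infty e^{-tv}\rho_0(y_*+t)\,dt$ and its derivative. This limit is positive and its derivative is negative. Thus for small $\alpha$ we have $Q>0$ and $Q'<0$ on all of $[v_1,\infty)$. There
\[
B=v^\alpha-\log Q+\log(1-e^{-A}),\qquad vB'\ge\alpha v^\alpha .
\]

Now fix $\alpha$. We have $B\sim v^\alpha$ as $v\to\infty$ in a sector. It follows that $B>0$ and $\inf DB>0$, and the test of Step 4 shows that $B$ is regular. \qed

\subsection{Proof of Theorem \ref{suf}}

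We first interpret \eqref{dec}. Consider a Poisson process of red and blue points on the half-line, with intensities
\[
\text{red: }A(v)\,\delta_0+a_x(v)\mathbf 1_{x\ge1}\,dx,\qquad\text{blue: }B(v)\,\delta_{1/2}+v\,\mathbf 1_{x\ge1}\,(-dy(x)),
\]
where $\delta_0$ and $\delta_{1/2}$ are point masses. Conditioning on the leftmost red point, we see that \eqref{dec} says
\begin{equation}\label{event}
W(v)=\Pb\{\text{no red point lies to the left of a blue point}\}.
\end{equation}

Write the intensity as $g_\tau(v)\pi(d\tau)$, where $\tau$ records colour and position, $\pi$ does not depend on $v$, and each $g_\tau$ is $\delta$-regular. Then $v^{-\delta/2}g_\tau(v)$ is $\delta/2$-regular. Put $v=\lambda^{2/\delta}$ and apply Lemma \ref{pick} with $s=\lambda^j$ and $\theta=2/(\delta j)$, where $j$ is a large integer. We obtain
\begin{equation}\label{levy}
g_\tau(\lambda^{2/\delta})=\lambda\int_0^\infty\big(1-e^{-r\lambda^j}\big)\,\nu_\tau(dr).
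\end{equation}
By Laplace inversion, $\nu_\tau$ depends measurably on $\tau$. The measure $\nu(d\tau,dr)=\pi(d\tau)\nu_\tau(dr)$ is $\sigma$-finite. Fix a strictly positive probability density $p$ with respect to $\nu$.

We imitate this process by star-shaped clusters of observations, similar to the stars in Kallenberg's description of exchangeable random measures in the plane \cite{Ka}. An observation has four independent components:
\begin{itemize}
\item a fair coin, which declares it a \emph{centre} or a \emph{satellite};
\item a pair $(\tau,r)$ with law $p\nu$;
\item a variable $U$, uniform on $(0,1)$;
\item a variable $\beta$, uniform on $\R/\mathbb Z$.
\end{itemize}
Let $S$ be a finite set of observations and let $t>0$. A centre is \emph{awake} at time $t$ if $Up(\tau,r)\le2t$. It is \emph{lit} if it is awake and $S$ contains $j$ satellites for which the fractional part of $\beta+\beta_1+\dots+\beta_j$ is at most $j!\,r(2t)^j$.

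Let $\mathsf t(S)$ be the minimum of $1$ and the first time at which a lit red centre lies to the left of a lit blue centre. Such a configuration involves at most $m=2j+2$ observations. So for $n\ge m$ the variable $\mathsf t_n=\mathsf t(\{\xi_1,\dots,\xi_n\})$ is the minimum of $\mathsf t$ over the $m$-subsets of the sample.

Fix $\lambda>0$ and take $t=\lambda/n$. Let $E$ be a set of pairs $(\tau,r)$ with $\nu(E)<\infty$. The awake centres in $E$ form a binomial process with intensity $\min(np/2,\lambda)\,\nu$. It converges in total variation to a Poisson process with intensity $\lambda\nu$, and the marks $\beta$ remain independent and uniform.

Condition on these centres. Each of them is lit if and only if the sum $\beta_1+\dots+\beta_j$ over some $j$ satellites falls in a certain arc of length $j!\,r(2\lambda/n)^j$. With probability tending to one these arcs are disjoint and there are $(1+o(1))n/2$ satellites.

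Take any union of the arcs, and apply the Lao--Mayer Theorem to the indicator that $\beta_1+\dots+\beta_j$ lies in this union. The sums over two different $j$-sets are independent, so the error is $O(1/n)$. Hence the probability that the union is not hit tends to $\exp(-\lambda^j\sum r)$, where the sum is over the chosen arcs. By inclusion--exclusion, the centres are lit asymptotically independently, with probabilities $1-e^{-r\lambda^j}$. Thus the lit centres in $E$ converge in total variation to a Poisson process with intensity $\lambda(1-e^{-r\lambda^j})\,\nu$.

For any measurable set $E$ and any $n$, the expected number of lit centres in $E$ is at most
\[
\lambda\int_E\min\big(1,r(2\lambda)^j\big)\,d\nu\le C_j\,\lambda\int_E\big(1-e^{-r\lambda^j}\big)\,d\nu .
\]
Let $X>1$. By \eqref{levy}, the right-hand side is finite for the set consisting of all blue points and of the red points at positions at most $X$. So the convergence in total variation extends to this set. A red point beyond $X$ matters only if there is a blue point beyond $X$. This has probability at most $C_j\,y(X)\lambda^{2/\delta}$, for every $n$ and also in the limit. Letting $X\to\infty$ and using \eqref{event} and \eqref{levy}, we get
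\[
\lim_{n\to\infty}\Pb\{n\mathsf t_n>\lambda\}=W(\lambda^{2/\delta})=F(\lambda^{1/\delta}).
\]

So $Y_n=(n\mathsf t_n)^{1/\delta}$ satisfies $\Pb\{Y_n>s\}\to F(s)$. For the kernels
\[
-\delta^{-1}\log\mathsf t,\qquad-\mathsf t^{1/(\delta\gamma)},\qquad\mathsf t^{-1/(\delta\gamma)},
\]
the statistic $H_n$ equals, after an affine normalization, $-\log Y_n$, $-Y_n^{1/\gamma}$ and $Y_n^{-1/\gamma}$, respectively. These converge to the three laws \eqref{types}. Finally, the law of an observation is the image of the uniform law on the circle under a Borel map, and we may compose the kernel with this map. \qed

\section{Consequences and examples}

Theorems \ref{exact} and \ref{nec} apply to the extremal perimeters and areas of random $m$-gons whatever the distribution of the vertices. So does the following consequence of \eqref{types}.

\begin{corollary}
The support of a limit law is a line or a half-line, and in its interior the law has a positive real-analytic density. The normal, logistic, Cauchy, lognormal and uniform laws are not limit laws of any degree.
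\end{corollary}

\begin{proof}
The first assertion holds because $F$ is analytic and $F'<0$. It excludes the uniform law. If the support is $\R$, then \eqref{index} gives $G(x)\le\exp(-e^{c|x|})$ as $x\to-\infty$, which excludes the normal, logistic and Cauchy laws. If the support is bounded below, then $1-F(s)\ge cs$ for small $s$ gives $1-G(x)\ge cx^{-\gamma}$ for large $x$, which excludes the lognormal law.
\end{proof}

The logistic law equals $F(e^{-x})$ with $F(s)=1/(1+s)$. It is a mixture of Gumbel laws, and only condition \eqref{index} rules it out.

\begin{corollary}
If $X$ is any bounded random variable and $Y$ is an independent Gumbel variable with any scale, then $X+Y$ has a limit law of some finite degree. In particular, the limit laws are weakly dense among all distributions. For every $a>0$, minus a gamma variable of shape $a$ also has a limit law of some finite degree.
\end{corollary}

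\begin{proof}
After scaling we may assume that $Y$ is standard. Then $X+Y$ has distribution function $F(e^{-x})$ with $Z=e^X$. If $z_0\le Z\le z_1$, then $DL\ge z_0/z_1$, so $F\in\mathcal F$.

For the gamma law put $\theta=\min(1,1/a)$, and let $F(s)$ be the probability that the gamma variable exceeds $s^\theta$. Then $-F'$ is proportional to $s^{a\theta-1}e^{-s^\theta}$, which is completely monotone. The function $DL$ is positive, and it tends to $a\theta$ at zero and to $\theta$ at infinity. So $F\in\mathcal F$, and we take $\gamma=1/\theta$.
\end{proof}

\begin{corollary}
For each $m\ge2$, the distribution function $\exp(-|x|-|x|^m)$, $x<0$, is a limit law of degree $m$ and of no smaller degree. In particular, the constant $m$ in \eqref{ratio} is sharp.
\end{corollary}

\begin{proof}
Let the observations $(U_i,\beta_i)$ be uniform on $(0,1)^2$, and let
\[
h=-\min\Big(U_1,\dots,U_m,\big(\{\beta_1+\dots+\beta_m\}/m!\big)^{1/m}\Big),
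\]
where braces denote the fractional part. The Lao--Mayer Theorem, applied to the last term, gives $\Pb\{nH_n\le-\lambda\}\to e^{-\lambda-\lambda^m}$. This law corresponds to $L(s)=s^{1/m}+s$, for which $\sup DL/\inf DL=m$. Any other representation of its type in the form \eqref{types} replaces $L(s)$ by $L(cs^\theta)$, and so has the same ratio. Theorem \ref{nec} completes the proof.
\end{proof}

Finally, the exact formula identifies when the Poisson approximation gives the right answer.

\begin{corollary}
Suppose that $\binom nmp_{z_n}\to\lambda\in(0,\infty)$. Then $\Pb\{H_n\le z_n\}\to e^{-\lambda}$ if and only if $n^mZ_{z_n}\to\lambda$ in probability.
\end{corollary}

\begin{proof}
Put $Y_n=n^mZ_{z_n}$, so that $\E Y_n\to\lambda$. By \eqref{depois}, the first condition is equivalent to $\E e^{-Y_n}\to e^{-\lambda}$. The function $e^{-y}-e^{-\lambda}+e^{-\lambda}(y-\lambda)$ is nonnegative, and it is bounded away from zero outside any neighbourhood of $\lambda$. This gives one implication. The other follows from bounded convergence.
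\end{proof}

Theorem A thus says that, for uniform points on the circle, the mixing variable in \eqref{mix} is asymptotically constant after normalization. It would be interesting to know which functions $F\in\mathcal F$ arise from perimeters and areas of polygons when the vertices have a general distribution.

\end{document}
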